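\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calM}{\mathcal{M}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem*{lemmaagain}{Lemma \ref{lem:isometry}}
\newtheorem*{theoremagain}{Theorem \ref{thm:main}}

\title{Variational Gaussian Processes and the Nystr\"om Method:\\
A Gibbs Measure View}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wild and Wynne proved that the mean of the optimal variational Gaussian process
approximation, for arbitrary continuous linear features, is a Nystr\"om kernel ridge
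regression estimator. We give a short proof from the definitions which needs no closed form
for either object. Up to a constant, the variational objective is the Kullback-Leibler
divergence to the Gibbs measure of the ridge objective. That measure is Gaussian, so its
mean is its mode, and its mode is the ridge estimator.
\end{abstract}

\section{Introduction}\label{sec:intro}

Gaussian process (GP) regression and kernel ridge regression (KRR) make the same point
predictions \citep{kimeldorf1970}. In finite dimensions there is a familiar reason
\citep{rasmussen2006}. The ridge objective is, up to scale and a constant, the negative
logarithm of the posterior density, and a Gaussian density has its maximum at its mean.

With $N$ observations both methods cost $O(N^3)$, and each has a standard approximation.
For GPs one fits the law of $M$ \emph{features} of the process by variational inference
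\citep{titsias2009a,matthews2016}. For KRR one uses the Nystr\"om method and minimises over
the span of $M$ functions \citep{williams2001}. \citet[Theorem 1]{wild2022} showed that the
two approximations again agree, whichever signed measures are used as features. This paper
shows that the familiar reason is enough to prove their theorem.

\textbf{Contributions:} We prove the theorem in full by means of one three-line identity,
equation \eqref{eq:key}. The argument uses no formula for the moments of the posterior, of
the conditioned prior or of the candidate measures, and no formula for the Kullback-Leibler
(KL) divergence between Gaussians. The same identity gives existence and uniqueness of the
variational optimum, and the feature covariance is allowed to be singular. The closed form
of the optimal mean, which is an input to the original proof, becomes a consequence.

\textbf{Existing work:} \citet{wild2022} compute the moments of every candidate and the
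evidence lower bound (ELBO), take its maximiser from \citet{titsias2009b}, solve the ridge
problem and compare the answers. \citet[Lemma 1]{nieman2023} also treat general linear
features, starting from the closed form of the variational mean, which they derive
separately. \citet[proof of Theorem 2.1]{xun2026} makes the identification through the
Gaussian normal equations. The closest argument to ours is that of \citet{wild2021} for
inducing points. They work with the explicit moments of the candidates and the Gaussian KL
formula, and find the ridge objective inside the ELBO.

The individual tools used below are known. The splitting of a GP into a feature part and an
independent remainder appears in \citet{hensman2018} and \citet{shi2020}. Optimising the
feature law as a whole, rather than through its parameters, is due to \citet{titsias2009b};
see also \citet{hensman2015}, who whiten the features as well. \citet[Section 2]{xun2026}
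likewise uses orthonormal features, and records that the excess divergence of a candidate
is its divergence from the optimal feature law. Our contribution is to combine these tools
so that the optimal law is written directly in terms of the ridge objective, which makes
the explicit computations unnecessary.

\section{Gaussian Random Elements and Reproducing Kernels}\label{sec:GRE}

Let $\calX\subset\bbR^d$ be compact and let $E=C(\calX,\bbR)$ carry the supremum norm. Its
dual $E^*$ consists of the finite signed Borel measures on $\calX$, with pairing
$(f,\nu)_E=\int f\,d\nu$. Let $P=\calN(0,C)$ be a centred Gaussian measure on $E$ and let
$F$ be the identity map of $E$, so that $F$ is a Gaussian random element under $P$. This
means that each $(F,\nu)_E$ is a centred Gaussian variable. The kernel
$k(x,x')=\bbE_P[F(x)F(x')]$ and the covariance operator $C\colon E^*\to E$ satisfy
\begin{align}
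  C\nu=\int_\calX k(\cdot,x')\,d\nu(x'),\qquad
  (C\nu,\nu')_E=\bbE_P\big[(F,\nu)_E(F,\nu')_E\big].\label{eq:cov}
\end{align}

Write $H_k$ for the reproducing kernel Hilbert space of $k$, so that
$h(x)=\langle h,k(\cdot,x)\rangle_k$ for $h\in H_k$. We need one standard fact about it,
which is proved in Section \ref{supp:GRE} of the Supplement to keep the paper
self-contained.

\begin{lemma}\label{lem:isometry}
For all $\nu,\nu'\in E^*$ we have $C\nu\in H_k$ and
$\langle C\nu,C\nu'\rangle_k=(C\nu,\nu')_E$.
\end{lemma}

\section{Variational Inference for Regression}\label{sec:VI}

Fix inputs $x_1,\ldots,x_N\in\calX$ and responses $y\in\bbR^N$. Put
$Df=(f(x_n))_{n=1}^N$ and let $|\cdot|$ be the Euclidean norm. With independent
$\calN(0,\sigma^2)$ observation noise, the posterior is the probability measure $P^y$ with
\begin{align}
  \frac{dP^y}{dP}(f)\propto\exp\Big(-\frac{|y-Df|^2}{2\sigma^2}\Big).\label{eq:posterior}
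\end{align}
It is approximated as in \citet[Section 4]{wild2022}.

\textbf{Variational family:} Fix features $\mu_1,\ldots,\mu_M\in E^*$ and put
$Lf=((f,\mu_m)_E)_{m=1}^M$. The prior law of $U\coloneqq LF$ is $P^L=\calN(0,C_{LL})$,
where $(C_{LL})_{mm'}=(C\mu_m,\mu_{m'})_E$. The family $\calQ$ consists of the measures
$Q$ with
\begin{align}
  \frac{dQ}{dP}=\frac{dQ^L}{dP^L}(U),\label{eq:family}
\end{align}
where $Q^L$ ranges over the Gaussian measures on $\bbR^M$ with $Q^L\ll P^L$. The mean of
$Q$ is the element $m_Q\in E$ with $(m_Q,T)_E=\bbE_Q[(F,T)_E]$ for all $T\in E^*$.

\textbf{Optimisation:} A measure $Q^*\in\calQ$ is \emph{optimal} if it minimises
\begin{align*}
  KL(Q,P^y)=\bbE_Q\Big[\log\frac{dQ}{dP^y}\Big]
\end{align*}
over $\calQ$. The only property of the KL divergence we use is that it is non-negative, and
zero exactly when its two arguments coincide.

\section{The Variational Mean and the Nystr\"om Method}\label{sec:Nystrom}

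By Lemma \ref{lem:isometry}, $\calM\coloneqq\spn\{C\mu_1,\ldots,C\mu_M\}$ is a subspace of
$H_k$. For $\lambda>0$ the Nystr\"om KRR estimator $\widehat f$ is the minimiser over
$\calM$ of
\begin{align*}
  J(f)\coloneqq\frac1N|y-Df|^2+\lambda\|f\|_k^2.
\end{align*}
It exists and is unique because $J$ is a quadratic polynomial on $\calM$ with positive
definite quadratic part. To state the closed form, set $(C_{LD})_{mn}=C\mu_m(x_n)$ and
$C_{DL}=C_{LD}^\top$, and for $T\in E^*$ let $C_{TL}$ be the row vector with entries
$(C\mu_m,T)_E$.

\begin{theorem}[\citealp{wild2022}]\label{thm:main}
Let $\sigma^2=N\lambda$. There is a unique optimal $Q^*\in\calQ$, and
$m_{Q^*}=\widehat f$. If $C_{LL}$ is invertible then, for all $T\in E^*$,
\begin{align}
  (m_{Q^*},T)_E=C_{TL}\big(\sigma^2C_{LL}+C_{LD}C_{DL}\big)^{-1}C_{LD}\,y.
  \label{eq:closed}
\end{align}
\end{theorem}

The proof is in Section \ref{supp:Nystrom} of the Supplement. It writes $F$ as a random
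element of $\calM$ plus an independent centred remainder. Choosing $Q$ changes only the law
of the first part. The prior density of that part supplies the penalty in $J$, the
likelihood supplies the squared error, and the remainder adds a constant. The best law on
$\calM$ is therefore the Gibbs measure, with density proportional to $e^{-J/(2\lambda)}$,
and this is a Gaussian centred at $\widehat f$.

Comparing closed forms is quick once \eqref{eq:closed} is granted, but deriving
\eqref{eq:closed} is most of the work in that approach. Here the variational problem is
solved within the proof. The two quantities that produce traces and determinants in the
ELBO, the entropy of the feature law and the expected quadratic loss, are never evaluated.

\section{Conclusion}

The optimal variational approximation is the Gibbs measure of the ridge objective on the
Nystr\"om subspace, with the unchanged prior remainder added to it. The equivalence of the
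two approximate methods thus has the same explanation as that of the exact methods in
finite dimensions: the mean of a Gaussian is its mode.

\newpage
\begin{center}
  \textbf{\Large Supplement}
\end{center}

\section{Proof of Section \ref{sec:GRE}: Gaussian Random Elements and Reproducing Kernels}
\label{supp:GRE}

\begin{lemmaagain}
For all $\nu,\nu'\in E^*$ we have $C\nu\in H_k$ and
$\langle C\nu,C\nu'\rangle_k=(C\nu,\nu')_E$.
\end{lemmaagain}

\begin{proof}
Let $z_j\to z$ in $\calX$. The centred Gaussian variables $F(z_j)-F(z)$ tend to zero
pointwise. Their characteristic functions therefore tend to one, so their variances
$\|k(\cdot,z_j)-k(\cdot,z)\|_k^2$ tend to zero. Thus $x\mapsto k(\cdot,x)\in H_k$ is
continuous, and it is bounded since $\calX$ is compact. By the reproducing property, $H_k$
embeds continuously in $E$.

Each $\nu\in E^*$ is then a bounded functional on $H_k$. Its Riesz representer $g$ satisfies
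$g(x)=\langle k(\cdot,x),g\rangle_k=(k(\cdot,x),\nu)_E=C\nu(x)$. Hence $C\nu\in H_k$ and
$C\nu$ represents $\nu$. Applying $\nu'$ to $C\nu$ gives the identity.
\end{proof}

\section{Proof of Section \ref{sec:Nystrom}: The Variational Mean and the Nystr\"om Method}
\label{supp:Nystrom}

\begin{theoremagain}
Let $\sigma^2=N\lambda$. There is a unique optimal $Q^*\in\calQ$, and
$m_{Q^*}=\widehat f$. If $C_{LL}$ is invertible then \eqref{eq:closed} holds for all
$T\in E^*$.
\end{theoremagain}

\begin{proof}
\textbf{Coordinates:} An invertible linear change of the features alters neither $\calQ$
nor $\calM$, so we may take $C_{LL}=\diag(1,\ldots,1,0,\ldots,0)$. A feature of variance
zero vanishes $P$-almost surely and has $C\mu_m=0$ by Lemma \ref{lem:isometry}, so it can
be dropped. (If none remain, then $\calQ=\{P\}$ and $m_P=0=\widehat f$.) We may therefore
assume $C_{LL}=I_M$. By Lemma \ref{lem:isometry}, the map
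\begin{align*}
  u\mapsto f_u\coloneqq\sum_{m=1}^M u_m\,C\mu_m
\end{align*}
is then a linear isometry from $\bbR^M$ onto $\calM$. Since $\sigma^2=N\lambda$,
\begin{align}
  \frac{J(f_u)}{2\lambda}=\frac{|u|^2}{2}+\frac{|y-Df_u|^2}{2\sigma^2}.\label{eq:J}
\end{align}
This is a quadratic polynomial with positive definite quadratic part, so the probability
density $q^*(u)\propto e^{-J(f_u)/(2\lambda)}$ is Gaussian. Its mean $\widehat u$ is its
mode, and hence $f_{\widehat u}=\widehat f$.

\textbf{Splitting:} Put $R\coloneqq F-f_U$. Under $P$ the pair $(U,R)$ is centred and
jointly Gaussian, and by \eqref{eq:cov}
\begin{align*}
  \bbE_P[(R,T)_E\,U_m]=(C\mu_m,T)_E-(C\mu_m,T)_E=0\qquad(T\in E^*,\ 1\le m\le M).
\end{align*}
So $U$ and $R$ are independent. By \eqref{eq:family}, the members of $\calQ$ are given by
$dQ/dP=q(U)/\varphi(U)$, where $\varphi$ is the standard normal density and $q$ is any
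Gaussian density on $\bbR^M$. This weight depends on $U$ alone. Under $Q$, therefore, $U$
has density $q$, the remainder $R$ keeps its centred prior law, and the two are still
independent.

\textbf{Divergence:} Let $c_1,c_2,c_3$ denote finite constants that do not depend on $q$.
Then
\begin{align}
  KL(Q,P^y)
  &=\bbE_Q\Big[\log q(U)+\frac{|U|^2}{2}+\frac{|y-Df_U-DR|^2}{2\sigma^2}\Big]+c_1\nonumber\\
  &=\bbE_Q\Big[\log q(U)+\frac{J(f_U)}{2\lambda}\Big]+c_2\nonumber\\
  &=KL(q,q^*)+c_3.\label{eq:key}
\end{align}
The first line substitutes $dQ/dP$ and \eqref{eq:posterior}. Every term is a polynomial in
the Gaussian vector $(U,DR)$, and so is integrable. The second line expands the square and
uses \eqref{eq:J}: the cross term has mean zero because $DR$ is centred and independent of
$U$, and $\bbE_Q|DR|^2=\bbE_P|DR|^2$ is constant. The third line is the definition of $q^*$.

Since $q^*$ is Gaussian it is an admissible choice of $q$, and by \eqref{eq:key} it is the
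unique optimal one. Taking means in $F=f_U+R$ gives
\begin{align*}
  m_{Q^*}=f_{\widehat u}+0=\widehat f.
\end{align*}

\textbf{Closed form:} Return to the original features and write
$\widehat f=\sum_m\alpha_mC\mu_m$. The derivative of $J$ at $\widehat f$ vanishes in each
direction $C\mu_m$, which by Lemma \ref{lem:isometry} reads
$\sigma^2C_{LL}\alpha=C_{LD}(y-C_{DL}\alpha)$. If $C_{LL}$ is invertible then
$\sigma^2C_{LL}+C_{LD}C_{DL}$ is positive definite. Solving for $\alpha$ and using
$(\widehat f,T)_E=C_{TL}\alpha$ gives \eqref{eq:closed}.
\end{proof}

\end{document}
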